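\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vae}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{A Short Proof of Mode Collapse in\\ Mean-Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
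Mean-field variational inference (MFVI) replaces a target distribution by the closest product measure in Kullback--Leibler divergence. Sheng, Wu and Gonz\'alez-Sanz proved that, for a mixture of $\vae$-separated components, every MFVI optimizer \emph{collapses} onto one component, with explicit bounds on the mass left to the others. We give a short, self-contained proof with the same constants. For two components, the bound is read off from the identity $\E[\sigma\sigma']=\E[\sigma]\,\E[\sigma']$ for independent signs. For $K$ components, we average a simple fact about the discrete cube: proper faces that do not touch cover at most half of its vertices. This argument also gives a stronger multi-modal theorem, in which the hypothesis $\tau\le 2/(K+2)$ on the separation ratio becomes $\tau\le1/2$ and the bound no longer grows with $K$ for fixed $\tau$.
\end{abstract}

\section{Introduction}
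Let $\pi$ be a probability measure on $\R^d$, for instance a posterior whose density is known up to a constant. Variational inference approximates $\pi$ by optimizing over a tractable family of distributions \citep{Blei2017}. Taking this family to be the product measures gives mean-field variational inference (MFVI):
\begin{equation}\label{eq:MFVI}
 \mu^*\in\operatorname*{arg\,min}_{\mu\in\cP(\R)^{\otimes d}}\kl{\mu}{\pi}. \tag{MFVI}
\end{equation}

For a multi-modal target, a variational approximation often retains only one mode. This behavior, known as \emph{mode collapse}, has been studied through the training dynamics of Gaussian mixture approximations, without annealing in \cite{Soletskyi2024} and with annealing in \cite{Fogliani2026}. For \eqref{eq:MFVI}, Sheng, Wu and Gonz\'alez-Sanz \cite{SWG} showed that it is a property of the optimizers themselves. Their main theorem concerns two components separated along two coordinate directions, and a second theorem extends it to $K$ components. Theirs are the only proofs of these results that we know of.

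The strategy of \cite{SWG} has two parts. Each component lives mostly in its own box, and a measure with moderate divergence from $\pi$ must place most of its mass on the union $S$ of the boxes. A product measure can do so only by favoring one box. The first part is a classical entropy inequality (see \cite[Appendix~1, Section~8]{KipnisLandim}); a similar estimate is used in \cite{Salmona2022} to show that Lipschitz images of Gaussians fit separated modes poorly. For the second part, \cite{SWG} bound the mass outside $S$ from below in terms of the masses of the boxes, and then invert a quadratic inequality. With $K$ components, they compare the boxes in pairs and must exclude one branch of the quadratic. These two steps make the bound and the hypothesis deteriorate with $K$.

In this work, we keep the two-part strategy and replace the second part by a direct computation with the quantity $\mu(S)-\mu(S^c)$. For two components, this quantity is bounded by a product of two means, and the square root in the theorem arises as their geometric mean. For any number of components, the same quantity, when positive, is at most $\mu(R)^2$, where $R$ is the box containing the median of $\mu$. There are then no pairs to compare and no quadratic to invert. We obtain the main theorem of \cite{SWG} in Theorem~\ref{thm:two} and a strengthening of its extension in Theorem~\ref{thm:multi}. The proofs use Jensen's inequality and the arithmetic--geometric mean inequality, and no result of \cite{SWG}.

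\medskip
\textbf{Organization.} Section~\ref{sec:two} treats two components and Section~\ref{sec:multi} treats general mixtures. Section~\ref{sec:discussion} lists two open questions. The proofs of the theorems are completed in the Appendices.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. The probability measures on $\R^d$ form the set $\cP(\R^d)$, and the product measures among them form $\cP(\R)^{\otimes d}$. The Kullback--Leibler divergence $\kl{\mu}{\pi}$ equals $\int\log f\dd\mu$ if $\mu$ has a density $f$ with respect to $\pi$, and $+\infty$ otherwise. As in \cite{SWG}, we set
\[
 b:=\log 2+\inf_{\mu\in\cP(\R)^{\otimes d}}\kl{\mu}{\pi}.
\]
A \emph{box} is a product of $d$ intervals, which may be unbounded. The \emph{median} of a product measure is the point whose coordinates are the $\frac12$-quantiles of its marginals. The cardinality of a finite set $Q$ is $|Q|$.

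\section{Mode Collapse for Two Components}\label{sec:two}
We begin with the target $\pi=wP_0+(1-w)P_1$, where $P_0,P_1\in\cP(\R^d)$ and $w\in(0,1)$, and recall how separation is measured.

\begin{definition}[\cite{SWG}]\label{def:sep}
Fix distinct $j,k\in[d]$. For $i\in\{j,k\}$, let $H_i^-$ and $H_i^+$ be the two open half-spaces, in either order, bounded by a hyperplane $\{x:x_i=c_i\}$. Consider the opposite quadrants
\[
 R_0=H_j^-\cap H_k^-,\qquad R_1=H_j^+\cap H_k^+,
\]
and let $S=R_0\cup R_1$. For $\vae\in[0,1)$, the measures $P_0$ and $P_1$ are \emph{$\vae$-separated} if these data can be chosen so that $P_0(R_0)\ge1-\vae$ and $P_1(R_1)\ge1-\vae$.
\end{definition}

A product measure with most of its mass on $S$ must neglect one of the quadrants. To see this, we record on which side of each hyperplane a point falls and multiply the two signs. This standard device is known in cryptanalysis as the piling-up lemma \citep{Matsui1994}.

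\begin{lemma}\label{lem:signs}
If $\mu\in\cP(\R)^{\otimes d}$ and $\mu(S^c)\le\tau\le1/2$, then
\[
 \min\{\mu(R_0),\mu(R_1)\}\le\frac{(1-\sqrt{1-2\tau})^2}{4}=\frac{1-\tau-\sqrt{1-2\tau}}{2}.
\]
\end{lemma}
\begin{proof}
Let $\sigma_i$ equal $1$ on $H_i^+$ and $-1$ elsewhere. Under $\mu$, the signs $\sigma_j,\sigma_k$ are independent; call their means $u,v\in[-1,1]$. The signs agree on $S$, so
\[
 uv=\E[\sigma_j\sigma_k]\ge1-2\tau\ge0 .
\]
Thus $u,v$ are both nonnegative or both nonpositive. Since $4\mu(R_0)\le(1-u)(1-v)$ and $4\mu(R_1)=(1+u)(1+v)$, and since $|u|+|v|\ge2\sqrt{uv}$, we get
\[
 4\min\{\mu(R_0),\mu(R_1)\}\le(1-|u|)(1-|v|)\le(1-\sqrt{uv})^2\le(1-\sqrt{1-2\tau})^2.\qedhere
\]
\end{proof}

One application of Jensen's inequality verifies the hypothesis of Lemma~\ref{lem:signs} for an MFVI optimizer (see Appendix~\ref{app:two}). This gives the main theorem of \cite{SWG}.

\begin{theorem}[{\cite[Section~2]{SWG}}]\label{thm:two}
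Let $\pi=wP_0+(1-w)P_1$, where $w\in(0,1)$ and $P_0,P_1$ are $\vae$-separated with $0<\vae\le e^{-2b}$. Put $\tau=b/\log(\vae^{-1})$. Then, for every solution $\mu^*$ of \eqref{eq:MFVI},
\begin{equation}\label{eq:two}
 \min\bigl\{\mu^*(H_j^-\cap H_k^-),\,\mu^*(H_j^+\cap H_k^+)\bigr\}\le\frac{1-\tau-\sqrt{1-2\tau}}{2}.
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The proof in \cite[Appendix~A]{SWG} starts from the smaller mass $c$, shows that $c\le1/4$, and derives $\mu^*(S^c)\ge2\sqrt c\,(1-\sqrt c)$. It then bounds the divergence on $S$ and $S^c$ separately, estimates a binary entropy, and solves for $c$ by contradiction, treating $c=0$ and $\pi(S^c)=0$ apart. Lemma~\ref{lem:signs} carries the same information as their lower bound on $\mu^*(S^c)$, but the signs deliver it already solved for $c$ and with no degenerate cases. They also explain the hypothesis $\vae\le e^{-2b}$: it forces the two coordinates to favor the same component.
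\item The absolute continuity of $\pi$, which is assumed in \cite{SWG}, is not needed.
\end{enumerate}
\end{remark}

\section{Extension to Many Components}\label{sec:multi}
Now let $K\ge2$ and $\pi=\sum_{r=0}^{K-1}w_rP_r$, where the weights are positive and sum to one, and any two components are $\vae$-separated. For each pair $\{r,s\}$, fix opposite quadrants $W_{rs},W_{sr}$ as in Definition~\ref{def:sep}, with $P_r(W_{rs})\ge1-\vae$ and $P_s(W_{sr})\ge1-\vae$. The component regions of \cite{SWG} and their union are
\[
 R_r=\bigcap_{s\ne r}W_{rs},\qquad S=\bigcup_{r=0}^{K-1}R_r .
\]
Call a finite family of boxes \emph{separated} if any two points taken from different boxes differ in at least two coordinates. Separated boxes are in particular disjoint. The $R_r$ form such a family, because any two of them lie in opposite quadrants.

The next lemma takes the place of the sign identity. When each box contains at most one point of $Q$, it reduces to the Singleton bound for binary codes of distance two \citep{Singleton1964}. Its statement was suggested by Huang's argument for sets occupying more than half of a cube \citep{Huang2019}, but a plain induction proves it.

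\begin{lemma}\label{lem:cube}
Let $S$ be the union of a separated family of boxes, and let $Q=\prod_{\ell=1}^dQ_\ell$, where each $Q_\ell\subset\R$ has one or two elements. Then $Q$ lies in one of the boxes, or $|Q\cap S|\le|Q|/2$.
\end{lemma}
\begin{proof}
We use induction on $|Q|$, the case $|Q|=1$ being clear. Split $Q$ into two opposite faces $Q',Q''$ along a coordinate $\ell$ with $|Q_\ell|=2$. If $S$ contains more than half of $Q$, then it contains more than half of one face, say $Q'$, and at least one point $y$ of $Q''$. By induction, $Q'$ lies in a box $R$ of the family. As $y$ differs from a point of $Q'$ in only one coordinate, separation forces $y\in R$. A box containing $Q'$ and $y$ contains $Q$.
\end{proof}

Averaging Lemma~\ref{lem:cube} over a random cube $Q$ gives the following inequality (see Appendix~\ref{app:multi}).

\begin{proposition}\label{prop:median}
Let $S$ be the union of a separated family of boxes, and let $\mu\in\cP(\R)^{\otimes d}$ satisfy $\mu(S)>1/2$. Then the median of $\mu$ lies in a box $R$ of the family, and
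\begin{equation}\label{eq:median}
 \mu(R)\ge\sqrt{2\mu(S)-1}.
\end{equation}
\end{proposition}

Subtracting \eqref{eq:median} from $\mu(S)$ bounds the mass of all the other boxes at once.

\begin{theorem}\label{thm:multi}
In the setting above, assume $0<(K-1)\vae\le e^{-2b}$ and put $\tau=b/\log(((K-1)\vae)^{-1})$. Then, for every solution $\mu^*$ of \eqref{eq:MFVI},
\begin{equation}\label{eq:multi}
 \min_{0\le r\le K-1}\sum_{s\ne r}\mu^*(R_s)\le\min\Bigl\{1,\frac{K-1}{2}\Bigr\}\bigl(1-\tau-\sqrt{1-2\tau}\bigr).
\end{equation}
In particular, if $0<(K-1)\vae\le e^{-(K+2)b/2}$, then
\begin{equation}\label{eq:source}
 \min_{0\le r\le K-1}\sum_{s\ne r}\mu^*(R_s)\le\frac{1-\tau-\sqrt{(1-\tau)^2-(K-1)\tau^2}}{2}.
\end{equation}
\end{theorem}

The second assertion is the multi-modal theorem of \cite[Section~3]{SWG}. It requires $\tau\le2/(K+2)$, and its bound behaves like $(K-1)\tau^2/4$ as $\tau\downarrow0$. The first requires only $\tau\le1/2$, and its bound behaves like $\tau^2/2$ for every $K\ge3$. Proposition~\ref{prop:median} also identifies the surviving region as the one containing the median of $\mu^*$.

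\begin{remark}\label{rem:sharp}
\begin{enumerate}[label=(\roman*)]
\item Proposition~\ref{prop:median} cannot be improved uniformly in $K$ and $d$. Take the $2^{d-1}$ open orthants with an even number of negative coordinates. Given $t\in[0,1]$, let each coordinate be positive with probability $a=(1+t^{1/d})/2$ and negative otherwise. Multiplying the $d$ signs gives $2\mu(S)-1=(2a-1)^d=t$, while the heaviest orthant has mass $a^d\to\sqrt t$ as $d\to\infty$. For $t=0$, all these orthants have equal mass and $\mu(S)=1/2$.
\item Suppose that $P_r=\cN(m_r,I_d)$ and that any two means differ by at least $\Delta>0$ in each of two coordinates. Cutting at midpoints, the Gaussian tail bound allows $\vae=e^{-\Delta^2/8}$. The heaviest component is a product measure with density at most $K$ relative to $\pi$, so $b\le\log(2K)$. Hence, for $t\in(0,1/2]$, the bound \eqref{eq:multi} applies with $\tau\le t$ once $\Delta^2\ge8(1+1/t)\log(2K)$. With the same $\vae$, the hypothesis of \eqref{eq:source} needs $\Delta^2\ge4(K+2)\log2$.
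\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:discussion}
We derived the mode-collapse theorems of \cite{SWG} from two bounds on $\mu^*(S)-\mu^*(S^c)$: a lower bound from Jensen's inequality and an upper bound from independence. Two questions remain.

\textbf{A fixed number of components:} The example in Remark~\ref{rem:sharp}(i) lets $K$ grow. What is the best form of \eqref{eq:median} for a given $K\ge3$?

\textbf{Further use of optimality:} Here, as in \cite{SWG}, the optimizer enters only through the value of $\kl{\mu^*}{\pi}$. Our example shows sharpness among product measures, and we do not claim sharpness among MFVI optimizers. For which targets do the first-order conditions of \eqref{eq:MFVI} give a faster rate?

\section*{AI Use Statement}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Proof of Results in Section~\ref{sec:two}}\label{app:two}
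We need the classical entropy inequality \citep[Appendix~1, Section~8]{KipnisLandim} in the following form, and include its proof.

\begin{lemma}\label{lem:entropy}
Let $\mu,\pi\in\cP(\R^d)$ satisfy $\kl{\mu}{\pi}<\infty$, and let $S$ be a Borel set with $\pi(S^c)\le\eta$, where $\eta\in(0,1)$. Then
\[
 \mu(S^c)\log(\eta^{-1})<\log2+\kl{\mu}{\pi}.
\]
\end{lemma}
\begin{proof}
Let $f=\mathrm{d}\mu/\mathrm{d}\pi$, and let $g$ equal $1$ on $S$ and $\eta^{-1}$ on $S^c$. Then $\int g\dd\pi\le1+(\eta^{-1}-1)\eta<2$, so Jensen's inequality gives
\[
 \mu(S^c)\log(\eta^{-1})-\kl{\mu}{\pi}=\int\log\frac gf\dd\mu\le\log\int_{\{f>0\}}g\dd\pi<\log2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The hypothesis on $\vae$ gives $b<\infty$ and $\tau\le1/2$, and separation gives $\pi(S^c)\le\vae$. Since $\log2+\kl{\mu^*}{\pi}=b$, Lemma~\ref{lem:entropy} yields $\mu^*(S^c)<\tau$. Lemma~\ref{lem:signs} now gives \eqref{eq:two}.
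\end{proof}

\section{Proof of Results in Section~\ref{sec:multi}}\label{app:multi}
The random cube below pairs the quantiles at levels $u$ and $u+\frac12$ in each coordinate, a coupling familiar from antithetic sampling \citep{Hammersley1956}.

\begin{proof}[Proof of Proposition~\ref{prop:median}]
Let $T:(0,1)^d\to\R^d$ apply the quantile function of the $\ell$-th marginal of $\mu$ to the $\ell$-th coordinate. It sends the uniform measure to $\mu$ and the center $z=(\frac12,\dots,\frac12)$ to the median. As $T$ acts monotonically on each coordinate separately, the preimages of the boxes are again separated boxes. We may therefore assume that $\mu$ is uniform on $(0,1)^d$ and that the boxes lie in $(0,1)^d$.

Let $U$ be uniform on $(0,\frac12)^d$ and let $Q=U+\{0,\frac12\}^d$. A uniformly chosen point of $Q$ has law $\mu$, so Lemma~\ref{lem:cube} gives
\[
 \frac12<\mu(S)=\E\,\frac{|Q\cap S|}{|Q|}\le\frac12+\frac12\,\PP(Q\text{ lies in one of the boxes}).
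\]
The last event thus has positive probability. Any box containing $Q$ contains $z$, and the boxes are disjoint. Hence exactly one box $R$ contains $z$, and the event is $\{Q\subseteq R\}$. If the $\ell$-th side of $R$ has length $a_\ell$, it contains both $U_\ell$ and $U_\ell+\frac12$ with probability $(2a_\ell-1)_+\le a_\ell^2$. By independence,
\[
 2\mu(S)-1\le\PP(Q\subseteq R)\le\prod_{\ell=1}^da_\ell^2=\mu(R)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For $K=2$, both assertions are Theorem~\ref{thm:two}, so let $K\ge3$. The union bound gives $\pi(S^c)\le\sum_rw_rP_r(R_r^c)\le(K-1)\vae$, and Lemma~\ref{lem:entropy} then gives $\mu^*(S)>1-\tau\ge1/2$. Set $\theta=\sqrt{2\mu^*(S)-1}$, so that $\sqrt{1-2\tau}\le\theta\le1$. For the box $R_r$ provided by Proposition~\ref{prop:median},
\[
 \sum_{s\ne r}\mu^*(R_s)=\mu^*(S)-\mu^*(R_r)\le\frac{1+\theta^2}{2}-\theta=\frac{(1-\theta)^2}{2}\le1-\tau-\sqrt{1-2\tau}.
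\]
This is \eqref{eq:multi}.

It remains to compare the two bounds. The stronger hypothesis means that $\tau\le2/(K+2)$, so $1-\tau\ge K\tau/2\ge\sqrt{K-1}\,\tau$. Thus $D:=(1-\tau)^2-(K-1)\tau^2$ lies in $[0,1-2\tau]$, and
\[
 1-\tau-\sqrt{1-2\tau}=\frac{\tau^2}{1-\tau+\sqrt{1-2\tau}}\le\frac{(K-1)\tau^2}{2(1-\tau+\sqrt D)}=\frac{1-\tau-\sqrt D}{2}.
\]
Hence \eqref{eq:multi} implies \eqref{eq:source}.
\end{proof}

\end{document}
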